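# Counting predicates for hyper parametric timed CTL: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper parametric timed CTL (HyperPTCTL) compares several executions of a timed system. Waga and André proved that its nest-free fragment is decidable on timed automata when the parameters are integers and do not occur in its $\mathit{LAST}$ predicates. Their logic constrains event counts only through congruences and non-negative linear terms. We determine exactly how far this restriction can be relaxed within Presburger arithmetic. Consider any finite family of Presburger predicates on a tuple of counts, added to the logic with constant shifts and Boolean connectives. We show that there are only two outcomes. Either one fixed parameter-free formula is undecidable on one-clock timed automata, or integer parameter synthesis remains effective and parameter-free model checking is PSPACE-complete. A decidable geometric condition separates the two cases. For predicates on the differences of counts between two executions, the decidable families are exactly those definable from congruences and one lexicographic order. For comparisons of linear terms with constants, they are exactly those whose terms of mixed sign are all proportional.

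## 1 Introduction

Timed automata (TAs) [AD94] are a standard model of real-time systems. Requirements such as opacity or fairness relate several executions of such a model. Waga and André [WA24] introduced HyperPTCTL to express these requirements with unknown time bounds. They extended it with terms $\mathit{COUNT}(\sigma_\pi)$, which give the number of times a proposition $\sigma$ has become true along a path $\pi$.

Their algorithms evaluate counts by finite observers. For this reason, a difference such as $\mathit{COUNT}(\sigma_{\pi_1})-\mathit{COUNT}(\sigma_{\pi_2})$ may only be read modulo a constant. Yet exact comparisons between executions are natural in a hyperlogic. The tool of [WA24] accepts arbitrary linear terms, and one of its benchmarks uses them. Allowing all linear terms gives two-counter machines, so the question is which predicates can be allowed.

We answer this question for every finite family of Presburger predicates. Table 1 shows some instances. The border is not determined by the number of counts involved. A lexicographic comparison of any number of differences is harmless, whereas two comparisons on a single proposition can be undecidable.

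| Predicates added | Model checking |
|---|---|
| $\Delta_1=0\wedge\dots\wedge\Delta_d=0$, as one predicate | decidable |
| $(\Delta_1,\dots,\Delta_d)\ge_{\mathrm{lex}}0$ | decidable |
| $\Delta_1=0$ and $\Delta_2=0$, as two predicates | undecidable |
| $\Delta_1\ge0\wedge\Delta_2\ge0$, as one predicate | undecidable |
| $\mathit{COUNT}(\sigma_{\pi_1})\ge\mathit{COUNT}(\sigma_{\pi_2})$ and $\mathit{COUNT}(\sigma_{\pi_1})\ge2\,\mathit{COUNT}(\sigma_{\pi_2})$ | undecidable |

*Table 1: Instances of the dichotomy, with $\Delta_i=\mathit{COUNT}(\sigma^i_{\pi_1})-\mathit{COUNT}(\sigma^i_{\pi_2})$.*

Our criterion examines the predicates far from the origin, one direction at a time. If two directions have incompatible periodicities, we extract two zero tests and simulate a two-counter machine, although the counts never decrease. Otherwise, the predicates have a lexicographic normal form, and its levels can be removed one by one with Parikh's theorem.

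### 1.1 Contributions

Throughout, models have no parameters, formulas are nest-free, and formula parameters are integers.

1. We define *tame* and *wild* families of Presburger predicates and show that the distinction is decidable (Section 4).
2. For every wild family, we construct a fixed formula that is undecidable on one-clock TAs (Section 5).
3. For every tame family, we extend the decidability and synthesis results of [WA24] for TAs, and we prove PSPACE-completeness in the parameter-free case (Section 6).
4. We make the criterion explicit for linear terms and for differences of counts. We also show that two unnegated comparisons suffice for undecidability if the goal may contain linear equations (Section 7).

We are not aware of an earlier classification of this kind, even for untimed systems.

## 2 Related works

### 2.1 Parametric timed formalisms

The decidability result that we extend is obtained in [WA24] by self-composition and a reduction to parametric TCTL [BDR08]. We reuse the self-composition and the observers. For parameters in the model, the border is drawn in terms of clocks and parameters. Over discrete time and with two parametric clocks, reachability is EXPSPACE-complete for one parameter [GH21] and undecidable for two [TW26]. Our classification concerns the predicates of the logic and is independent of these results.

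### 2.2 Logics and automata with counts

The closest works treat particular families of predicates. Counting CTL is decidable with one integer linear constraint per modality and undecidable with Boolean combinations of such constraints [LMP13]. Assertions on accumulated sums are decidable under "eventually" and undecidable under "until" [BCHK14]. Reachability is NEXPTIME-complete for integer counters with nested zero tests [HZ19], a model closely related to our lexicographic tests. Our result shows that these two mechanisms, nested tests and two independent tests, account for all Presburger predicates.

Several of our tools are classical. Repeated use of Parikh's theorem for nested storage appears in [LS08]. The prime-power encoding of counters is due to Minsky [Min67], and automata walking in planar regions are related to counter machines in [KP04]. Our criterion is inspired by the local periodicity of Muchnik [Muc03] and the strata of Bès and Choffrut [BC21], both introduced for questions of definability. Section 7.3 adapts Rabin's idea of weak computation (see [Hac76]).

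## 3 Preliminaries

### 3.1 Presburger sets and Parikh images

A *Presburger set* is a subset of $\mathbb Z^m$ that is first-order definable in $(\mathbb Z,+,<)$. This theory is decidable. Every Presburger set is effectively a Boolean combination of congruences and inequalities $f(z)\ge h$, where $f$ is an integer linear form. We write $\|c\|$ for the maximum norm. The *support* of a vector is the set of its non-zero coordinates.

The *Parikh image* of a language is the set of vectors of letter counts of its words. For a finite automaton, it is effectively Presburger. Two automata are *Parikh-equivalent* if their languages have the same Parikh image.

**Theorem 1** ([ACH+16])**.** *From a one-counter automaton with unit updates and zero tests, one can compute a Parikh-equivalent nondeterministic finite automaton (NFA). For each fixed alphabet, this takes polynomial time.*

### 3.2 Timed automata and nest-free HyperPTCTL

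We use dense-time TAs whose locations carry invariants and sets of propositions. Constants are written in binary. We assume one initial location, since several can be treated one at a time. A *path* starts in the initial state, takes infinitely many edges, and lets time diverge.

Let $\mathit{COUNT}(\sigma_\pi)$ be the number of edges of $\pi$ that have so far switched $\sigma$ from false to true. Let $\mathit{LAST}(\sigma_\pi)$ be the time since the latest such edge, or since the start if there is none.

We write $\mathcal L$ for the logic Nest-Free RPExt-HyperPTCTL of [WA24]. It has three levels.

- A *Boolean-level* formula is a Boolean combination of propositions $\sigma_\pi$ and of comparisons between a constant and one of the following: a non-negative linear term in counts, the residue of a linear term in counts, or a difference of two $\mathit{LAST}$ terms.
- A *temporal-level* formula is $\exists\pi_1,\dots,\pi_r.\,B_1\,\mathcal U_{\bowtie\gamma}\,B_2$ or $\forall\pi_1,\dots,\pi_r.\,B_1\,\mathcal U_{\bowtie\gamma}\,B_2$. Here $B_1,B_2$ are Boolean-level, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $\gamma$ is a natural number or a parameter. We omit the bound $\ge0$.
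- A *top-level* formula combines temporal-level formulas and linear constraints on parameters, using Boolean connectives and quantifiers over parameters. Parameters range over $\mathbb N$.

We use the semantics in its self-composed form [WA24]. The $r$ paths run in parallel in $r$ copies of the TA. Edges occurring at the same instant may be taken jointly or in sequence, and this choice is part of the quantification. The until holds if $B_2$ holds at some position whose date $t$ satisfies $t\bowtie\gamma$, and $B_1$ holds at all earlier positions.

## 4 Counting predicates

### 4.1 Syntax

**Definition 2** (Syntax of $\mathcal L[\mathcal S]$)**.** Let $\mathcal S$ be a finite family of Presburger subsets of $\mathbb Z^m$. In the logic $\mathcal L[\mathcal S]$, each temporal-level formula designates one tuple
$$n=\bigl(\mathit{COUNT}(\sigma^1_{\pi_{i_1}}),\dots,\mathit{COUNT}(\sigma^m_{\pi_{i_m}})\bigr)$$
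of distinct counts. Its Boolean-level formulas may use the additional atoms $n+c\in S$, where $S\in\mathcal S$ and $c\in\mathbb Z^m$.

The shift $c$ plays the role of the constant in a comparison. Applying one predicate to several tuples amounts to using a larger family on a longer tuple.

**Example 3** (Service with priorities)**.** Let $\Delta_1$ and $\Delta_2$ be the differences between two paths in completed critical jobs and in completed routine jobs. The formula
$$\forall\pi_1,\pi_2.\ \top\ \mathcal U_{=p}\ \bigl(\mathit{New}_{\pi_1}\wedge\mathit{Old}_{\pi_2}\Rightarrow(\Delta_1,\Delta_2)\ge_{\mathrm{lex}}(0,0)\bigr)$$
states that, at date $p$, a new scheduler has done at least as well as an old one, with critical jobs taking precedence.

### 4.2 Tame and wild families

For $S\in\mathcal S$ and $u\in\mathbb Z^m$, the *germ* of $S$ in direction $u$ is
$$S_u=\{z\in\mathbb Z^m\mid z+t!\,u\in S\text{ for all large }t\}.$$
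We identify sets with their indicator functions. We write $\chi=(S)_{S\in\mathcal S}$ and $\chi_u=(S_u)_{S\in\mathcal S}$.

Fix quantifier-free definitions of the members of $\mathcal S$. Let $M$ be a common multiple of their moduli. Let $\mathcal F$ consist of the linear forms in their inequalities, together with the $m$ coordinates.

A definition of $\chi_u$ is obtained by replacing each inequality $f(z)\ge h$ by true if $f(u)>0$ and by false if $f(u)<0$. Thus $\chi_u$ depends only on the signs of $f(u)$ for $f\in\mathcal F$. In particular, there are finitely many germs, and the notation extends to rational $u$.

Let $\xi$ be $\chi$ or one of its germs. We call $v\in\mathbb Q^m$ a *period* of $\xi$ if $\xi_v=\xi$.

**Definition 4** (Tameness)**.** The family $\mathcal S$ is *tame* if, for all $u,v\in\mathbb N^m$ with the same support, $v$ is a period of $\chi_u$ or $u$ is a period of $\chi_v$. Otherwise, it is *wild*.

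**Example 5.** A single predicate $Az=b$ is tame. If $Au\ne0$, then $\chi_u$ is empty and every vector is a period of it. If $Au=0$, then $u$ is a period of every germ. This covers the counting predicates of the benchmarks $\mathsf{EF}_i$ in [WA24].

The predicate $\Delta_1\ge0\wedge\Delta_2\ge0$ is wild. Take $u,v$ of full support whose difference vectors are $(1,0)$ and $(0,1)$. The germs are $\{\Delta_2\ge0\}$ and $\{\Delta_1\ge0\}$, and neither vector is a period of the other's germ. The same vectors show that the family $\{\Delta_1=0,\ \Delta_2=0\}$ is wild.

**Lemma 6** (Properties of germs)**.**

1. *An integer vector $v$ is a period of $\xi$ if and only if $\xi(z+Mv)=\xi(z)$ for all $z$. The periods of $\xi$ form a subspace of $\mathbb Q^m$, and $u$ is a period of $\chi_u$.*
2. *We have $\chi_{u+\varepsilon v}=(\chi_u)_v$ for all small rational $\varepsilon>0$.*
3. *Let $C\subseteq\mathbb Q^m$ be convex. If $v-u$ is a period of $\chi_u$ for all $u,v\in C$, then $\chi_u$ is the same for all $u\in C$.*
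4. *Let $z_1,z_2,\ldots\in\mathbb Z^m$ be a sequence on which every form of $\mathcal F$ is constant or strictly monotone. Then $\chi(z_t)=\chi_{z_2-z_1}(z_t)$ for all large $t$.*

*Proof.* (1) The germ $\xi_v$ is invariant under translation by $Mv$, because its remaining forms vanish at $v$. Conversely, invariance of $\xi$ under $Mv$ gives $\xi_v=\xi$. The integer periods therefore form a group. Periods are also closed under positive scaling, so they form a subspace.

(2) For small $\varepsilon$, the sign of $f(u+\varepsilon v)$ is that of $f(u)$ if $f(u)\neq0$, and that of $f(v)$ otherwise.

(3) On a segment in $C$, the signs of the forms change at finitely many rational points. By (2), the germ does not change at these points.

(4) A non-constant form $f$ tends to $+\infty$ or $-\infty$, according to the sign of $f(z_2-z_1)$. ∎

Given a sequence and finitely many integer-valued functions, we can always pass to a subsequence on which each function is constant or strictly monotone. We use item 4 in this way.

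### 4.3 Problems and main result

Given a TA and a top-level formula, *synthesis* asks for the set of parameter valuations under which the formula holds. *Model checking* asks whether this set is non-empty.

**Theorem 7** (Dichotomy)**.** *It is decidable whether a finite family $\mathcal S$ of Presburger subsets of $\mathbb Z^m$ is tame. Moreover:*

1. *If $\mathcal S$ is wild, then for every tuple of $m$ distinct counts there is a fixed parameter-free formula $\exists\pi_1,\dots,\pi_r.\,B\ \mathcal U\ \mathit{goal}_{\pi_1}$ of $\mathcal L[\mathcal S]$ on this tuple against which model checking one-clock TAs is undecidable.*
2. *If $\mathcal S$ is tame, then the solution of the synthesis problem for TAs against $\mathcal L[\mathcal S]$ is effectively Presburger, so model checking is decidable. For each fixed tame $\mathcal S$, model checking parameter-free formulas is PSPACE-complete.*

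*Proof.* The signs of the forms of $\mathcal F$ at $u$ determine both the support of $u$ and the operation $\xi\mapsto\xi_u$. Compute one representative in $\mathbb N^m$ for each realizable sign pattern. Tameness then reduces to finitely many equalities between Presburger sets. Items 1 and 2 are proved in Sections 5 and 6. ∎

## 5 Undecidability for wild families

### 5.1 Extraction of two zero tests

A *literal* is an atom $n+c\in S$ or its negation.

**Lemma 8** (Zero tests)**.** *If $\mathcal S$ is wild, there are $u,v\in\mathbb N^m$ with the same support and literals $Z_1,Z_2$ such that, for all $a,b\in\mathbb N$,*
$$Z_1(au+bv)\iff a=0,\qquad Z_2(au+bv)\iff b=0.$$

*Proof.* Let $u,v$ violate Definition 4. They are linearly independent by Lemma 6(1). Let $\Pi$ be the plane they span. Call a rational point $w$ of the segment $[u,v]$ *singular* if some vector of $\Pi$ is not a period of $\chi_w$.

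Both endpoints are singular. At a singular point, some form of $\mathcal F$ vanishes without vanishing on all of $\Pi$. Hence there are finitely many singular points. Replace $u,v$ by two consecutive ones, and scale each of them into $(M\mathbb N)^m$. They still have the same support.

For all rational $a,b>0$, every vector of $\Pi$ is now a period of $\chi_{au+bv}$. By Lemma 6(3), these germs are all equal, say to $\xi$. By Lemma 6(2), $(\chi_u)_v=\xi$. Since $u$ is a multiple of a singular point, $\chi_u\ne\xi$.

Choose $S\in\mathcal S$ and $z$ with $S_u(z)\ne T(z)$, where $T$ is the component of $\xi$ corresponding to $S$. The set $T$ is invariant under translation by $u$ and by $v$. For large $b$, we have $S_u(z+bv)=(S_u)_v(z)=T(z)$. Replace $z$ by $z+bv$ for the last $b\ge0$ at which $S_u(z+bv)\neq T(z)$. Then
$$S_u(z+bv)\ne T(z)\iff b=0\qquad(b\in\mathbb N).\tag{1}$$

We claim that there is $a_0$ such that
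$$S(z+au+bv)=S_u(z+bv)\qquad\text{for all }a\ge a_0,\ b\ge0.\tag{2}$$
Otherwise, take counterexamples $z_t=z+a_tu+b_tv$ with $a_t$ strictly increasing. Pass to a subsequence to which Lemma 6(4) applies and on which $b_t$ is constant or strictly increasing.

- If $b_t$ is constant, then $z_2-z_1$ is a positive multiple of $u$. For large $t$, we get $S(z_t)=S_u(z_t)=S_u(z+b_tv)$.
- If $b_t$ increases, then $\chi_{z_2-z_1}=\xi$. For large $t$, we get $S(z_t)=T(z_t)=T(z)=S_u(z+b_tv)$, by (1).

Both cases contradict the choice of $z_t$, which proves (2).

Let $Z_2(n)$ be the literal $S(n+z+a_0u)\ne T(z)$. By (1) and (2), it has the required property. Exchanging $u$ and $v$ gives $Z_1$. ∎

### 5.2 Simulation with increasing counts

*Proof of Theorem 7(1).* We reduce from the halting problem for two-counter machines [Min67]. Take $u,v,Z_1,Z_2$ from Lemma 8. We first describe a finite program that adds non-negative vectors to $n$ and tests $Z_1,Z_2$. It maintains $n=au+bv$ with $a,b\in\mathbb N$.

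Since $u$ and $v$ have the same support, there is an integer $K$ coprime to 6 with $Ku\ge3v$ and $Kv\ge3u$. For $s,t\in\{1,2,3\}$, a *forward transfer* with multiplier $t$ and divisor $s$ is the loop
$$\textbf{while }\neg Z_1\textbf{ do }n:=n+(Ktv-su).$$
The added vector is non-negative. Suppose that the loop starts at $(a,b)=(A,0)$ and that $s$ divides $A$. Then it keeps $a,b\ge0$ and stops at $(0,KtA/s)$ after $A/s$ iterations. *Backward transfers* are symmetric.

The program first adds $u$. It then represents the counter values $c_1,c_2$ by $(a,b)=(2^{c_1}3^{c_2}K^j,0)$ for some $j$. Let $q\in\{2,3\}$ be the prime of the counter used by the current instruction.

- For an increment, the program transfers forward with $(t,s)=(q,1)$ and backward with $(1,1)$.
- For a test-and-decrement, it transfers forward with $(1,1)$ and counts the iterations modulo $q$. If the residue is zero, it transfers backward with $(1,q)$. Otherwise, it transfers backward with $(1,1)$ and takes the zero branch.

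The program reaches its final instruction if and only if the machine halts.

We now build a TA with one clock $x$. Every invariant is $x\le2$, and every edge has guard $x=2$ and resets $x$. The initial location has an empty label and leads to an empty-labelled location in each of two components.

The first component is the control graph of the program, written with fresh propositions. Adding $1$ to $n_j$ is represented by a location labelled $\mathit{inc}^j$, followed by one with an empty label. If $i_j=1$, the former is also labelled $\sigma^j$. The two outcomes of testing $Z_e$ pass through locations labelled $\mathit{yes}^e$ and $\mathit{no}^e$. The final location is labelled $\mathit{goal}$ and has a self-loop.

The second component is a complete graph with self-loops. It has one location for each subset of $\{\sigma^1,\dots,\sigma^m\}$, labelled by that subset.

The left side of the until is
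$$B=\bigwedge_{j=1}^m\bigl(\sigma^j_{\pi_{i_j}}\Leftrightarrow\mathit{inc}^j_{\pi_1}\bigr)\ \wedge\ \bigwedge_{e=1}^2\bigl((\mathit{yes}^e_{\pi_1}\Rightarrow Z_e)\wedge(\mathit{no}^e_{\pi_1}\Rightarrow\neg Z_e)\bigr).$$
It does not depend on the machine.

If the machine halts, let $\pi_1$ follow the program. Let the other paths move jointly with it in the second component, displaying the required propositions. These paths satisfy the formula.

Conversely, suppose that the formula holds. All paths take their edges at even dates. Evaluating $B$ at the odd dates before the goal shows that $n$ is the sum of the increments prescribed by $\pi_1$, and that all test outcomes are correct. Hence the program reaches its final instruction. ∎

### 5.3 Worked example

Let $n_i=\mathit{COUNT}(\sigma_{\pi_i})$, and let $\mathcal S$ consist of $n_1\ge n_2$ and $n_1\ge2n_2$. Take $u=(1,1)$ and $v=(2,1)$. At $n=au+bv$, we have $a=2n_2-n_1$ and $b=n_1-n_2$. Thus $Z_1$ is $n_1\ge2n_2$, and $Z_2$ is $\neg(n_1-1\ge n_2)$.

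With $K=7$, a forward transfer with $(t,s)=(1,1)$ repeatedly adds $(13,6)$ to $n$. Both counts grow, while the simulated value $a$ decreases by one at each iteration.

## 6 Decidability for tame families

### 6.1 Lexicographic normal form

A *flag* is a sequence $(\ell_1,\dots,\ell_k)$ of integer linear forms. The *$\theta$-type* of $n$ for this flag is the list $\ell_1(n),\ell_2(n),\dots$, cut at the first entry whose absolute value exceeds $\theta$. That entry is replaced by the symbol $+$ or $-$, according to its sign. The $\theta$-type determines the $\theta'$-type for every $\theta'\le\theta$.

**Lemma 9** (Normal form)**.** *Let $\mathcal S$ be tame. One can compute an integer $\kappa\ge1$ and, for each $J\subseteq\{1,\dots,m\}$, a flag $F_J$ with the following property. Let $L\ge1$, and suppose that $n,n'\in\mathbb N^m$*

- *are equal and smaller than $L$ on each coordinate outside $J$,*
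- *are at least $\kappa L$ on each coordinate in $J$, and*
- *are congruent modulo $M$ and have the same $\kappa L$-type for $F_J$.*

*Then $\chi(n+c)=\chi(n'+c)$ whenever $\|c\|\le L$. Moreover, the forms of $F_J$ vanish on every period of $\chi$ whose support is contained in $J$.*

The idea is that the period spaces of the germs form a chain, which determines the flag. The proof is in Appendix A.1.

### 6.2 Counting graphs

**Definition 10** (Counting graph)**.** A *counting graph* of dimension $D\ge m$ is a finite directed graph with a set of initial vertices. Each edge has a *weight* in $\{0,1\}^D$ and a *guard*, which is a Boolean combination of atoms $n+c\in S$.

A *run* is an infinite path from an initial vertex along which all guards hold. In each guard, $n$ consists of the first $m$ coordinates of the weight accumulated before the edge. The *limit* of a run is its total weight in $(\mathbb N\cup\{\infty\})^D$. A *lasso* is a run of the form $\alpha\beta^\omega$, and its length is $|\alpha\beta|$.

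**Proposition 11** (Limits of runs)**.** *Let $\mathcal S$ be tame, and let $G$ be a counting graph whose shifts have norm at most $L$, with $L\ge1$.*

1. *For each $I\subseteq\{1,\dots,D\}$, consider the limits that are infinite exactly on $I$. Their projection onto the other coordinates is effectively Presburger.*
2. *Fix $\mathcal S$ and $D$. If some run has an infinite limit in a given coordinate, then so does a lasso of length polynomial in $|G|+L$.*

The proof removes the forms of the flags one at a time. While the first form is far from zero, the others cannot be observed. Such a part of a run is recognized by a one-counter automaton, to which Theorem 1 applies. Appendix A.2 gives the full argument.

### 6.3 Reduction of synthesis to counting graphs

*Proof of Theorem 7(2).* We reduce each temporal-level formula, with body $B_1\,\mathcal U_{\bowtie\gamma}B_2$, to a counting graph of dimension $m+2$.

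**Regions.** Take the self-composition of the TA and add observers for the predicates of $\mathcal L$, as in [WA24]. The observers store truncated values of the non-negative terms, residues of the other terms, and one bit for each comparison of $\mathit{LAST}$ terms. They use one clock per $\mathit{LAST}$ term and no parameter. Form the region graph [AD94], treating the fractional part of the date as one more clock.

The first $m$ coordinates of the weights record the increments of the designated counts. At each vertex, $B_1$ and $B_2$ reduce to Boolean combinations of atoms $n+c\in S$.

Define the *index* of a date $t$ as $2t$ if $t$ is an integer, and as $2\lfloor t\rfloor+1$ otherwise. The region graph shows when the index increases. For $\gamma\in\mathbb N$, we have $t\bowtie\gamma$ if and only if the index is $\bowtie2\gamma$.

The until holds on a tuple of paths if and only if it holds on the corresponding sequence of vertices. Indeed, a witness position gives a witness vertex. Conversely, consider a witness vertex. If it is initial or is entered by a discrete edge, take its first position. If it is entered by a delay, then $B_1$ also holds in it, because delays do not change Boolean-level formulas. Any of its positions is then a witness.

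**Monitors.** We add three finite components.

The first guesses a threshold for the index and compares the current index with it. It starts in mode $<$ or $=$. In mode $<$, each increase of the index adds $1$ to coordinate $m+1$ and may switch to mode $=$. In mode $=$, the next increase switches permanently to mode $>$.

The second records whether the until is pending, satisfied or violated. The last two statuses are permanent. On leaving a vertex, a pending until becomes satisfied if $B_2$ holds and the mode agrees with $\bowtie$. Failing that, it becomes violated if $B_1$ is false. Guards enforce these updates.

The third divides the run into rounds. A round ends once the index has increased and every copy of the TA has taken an edge. At the end of a round, we add $1$ to coordinate $m+2$ if the mode is $>$ and the status is the desired one. The desired status is "satisfied" for an existential formula, and either of the other two for a universal formula.

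Every sequence of regions with infinitely many rounds is realized by time-divergent paths. Hence an existential formula holds for $\gamma$, and a universal formula fails for $\gamma$, exactly when some limit ends with $(2\gamma,\infty)$.

**Synthesis.** By Proposition 11(1), the set of such $\gamma$ is effectively Presburger. The top level only adds linear constraints, Boolean operations and integer quantifiers. The solution set is therefore effectively Presburger.

**Complexity.** Fix $\mathcal S$, and let $\gamma$ be a constant. We store the index, truncated at $2\gamma+1$, in the vertices and derive the mode from it. Vertices have polynomially many bits, and edges can be checked in polynomial space. By Proposition 11(2), it suffices to search for a lasso $\alpha\beta^\omega$ of exponential length whose cycle increases coordinate $m+2$.

We guess the lasso edge by edge and keep $n$ in binary. At the start of $\beta$, we guess its total increment $w$ of the counts, to be verified at its end. Each guard on $\beta$ must hold at $n+jw$ for all $j\in\mathbb N$. Beyond an exponential bound on $j$, its inequalities have constant truth values, and its congruences have period $M$ in $j$. This condition can thus be checked in polynomial space.

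Savitch's theorem gives membership in PSPACE, and Boolean combinations at the top level preserve it. Hardness follows from reachability in TAs [AD94]. ∎

**Remark 12.** The dichotomy does not depend on time. Consider reachability of a vertex in counting graphs of dimension $m$ over a fixed family, with shifts written in unary. For a tame family, add a loop at the target that increases a new coordinate. Proposition 11(2) then gives a witness of polynomial length, so the problem is in NL. For a wild family, the program of Section 5.2 shows that it is undecidable.

## 7 Subclasses of counting predicates

### 7.1 Linear terms

A linear form is *mixed* if it has both a positive and a negative coefficient. The following result settles which linear terms can be added to those of [WA24].

**Corollary 13** (Linear terms)**.** *A finite family of inequalities $f_j(n)\ge0$ is tame if and only if its mixed forms are pairwise proportional.*

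*Proof.* Suppose that all mixed forms are multiples of one form $f$. Let $u,v\in\mathbb N^m$ have the same support. A non-mixed form vanishes at both vectors or at neither. In both cases, $u$ and $v$ are periods of both germs of its inequality. If $f(u)\ne0$, the mixed inequalities are constant in $\chi_u$, so $v$ is a period of $\chi_u$. If $f(u)=0$, then $u$ is a period of $\chi_v$.

Conversely, let $f,g$ be mixed and not proportional. Their kernels are distinct hyperplanes, and both meet the open positive orthant. Hence there are $u,v\in\mathbb N^m$ of full support with $f(u)=0\ne g(u)$ and $g(v)=0\ne f(v)$. The germ $\chi_u$ retains $f\ge0$, so $v$ is not a period of it. Symmetrically, $u$ is not a period of $\chi_v$. ∎

### 7.2 Differences between two executions

Let $\Delta\colon\mathbb Z^{2d}\to\mathbb Z^d$ map the counts of $d$ propositions on two paths to their differences.

**Corollary 14** (Differences)**.** *A finite family of Presburger predicates on $\Delta(n)$ is tame if and only if there is one flag $(\ell_1,\dots,\ell_k)$ on $\mathbb Z^d$ such that every predicate is a Boolean combination of congruences and conditions*
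$$(\ell_1,\dots,\ell_i)(\Delta(n))\le_{\mathrm{lex}}(h_1,\dots,h_i),\qquad i\le k,\quad h_1,\dots,h_i\in\mathbb Z.$$

*Proof.* Suppose that such a flag exists. Let $i(u)$ be the first index with $\ell_i(\Delta(u))\ne0$, or $k+1$ if there is none. Apart from congruences, $\chi_u$ depends only on the forms with index below $i(u)$. Hence $v$ is a period of $\chi_u$ whenever $i(v)\ge i(u)$, and the family is tame.

Conversely, apply Lemma 9 with $J=\{1,\dots,2d\}$ and $L=1$. All vectors in the kernel of $\Delta$ are periods of $\chi$, so the forms of $F_J$ factor through $\Delta$. Every $\delta\in\mathbb Z^d$ is the difference vector of $(\delta+NM\mathbf 1,NM\mathbf 1)$, whose coordinates exceed $\kappa$ for large $N$. The predicates at $\delta$ therefore depend only on $\delta\bmod M$ and on the $\kappa$-type of $\delta$. Each of the finitely many types is a Boolean combination of lexicographic conditions. ∎

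### 7.3 Comparisons without negation

The reduction of Section 5 uses both outcomes of each test. We show that unnegated comparisons also lead to undecidability when the goal may contain linear equations.

**Proposition 15** (Two one-sided comparisons)**.** *Model checking one-clock TAs is undecidable against the formulas*
$$\exists\pi_1,\pi_2.\ \bigl(B\wedge(t^1_{\pi_1}\Rightarrow\Delta_1\ge0)\wedge(t^2_{\pi_1}\Rightarrow\Delta_2\ge0)\bigr)\ \mathcal U\ (\mathit{goal}_{\pi_1}\wedge E),$$
*where $B$ is propositional and $E$ is a conjunction of linear equations on counts. It is decidable if one of the two implications is removed.*

*Proof.* We reduce from Hilbert's tenth problem over $\mathbb N$ [Mat93]. As in Section 5.2, $B$ lets a program on $\pi_1$ control the counts of both paths. The program can thus update $(x,y)=(\Delta_1,\Delta_2)$ in both directions and require $x\ge0$ or $y\ge0$. Fresh propositions count the uses of each instruction, so $E$ can impose linear equations on these numbers.

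For $\epsilon\in\{1,-1\}$, consider a gadget that starts at $x=y=0$ and repeats the following round any number of times:

1. add $\epsilon$ to $x$;
2. add $(-\epsilon,\epsilon)$ any number of times, then require $x\ge0$;
3. add $(\epsilon,-\epsilon)$ any number of times, then require $y\ge0$.

Before step 2 of round $j$, we have $x+y=\epsilon j$ and $y\ge0$, so $x\le\epsilon j$. If step 2 makes $T_j$ additions, then $\epsilon T_j\le\epsilon j$. After $k$ rounds, the total $T=\sum_jT_j$ satisfies
$$\epsilon T\le\epsilon\,k(k+1)/2.$$
Equality is attained by making $j$ additions in both loops of round $j$.

We put gadgets in sequence, separated by loops that change $x$ and $y$ freely. The equations $E$ require $x=y=0$ at the start of each gadget. Two gadgets with opposite signs and equal values of $k$ and $T$ then enforce $2T-k=k^2$. Linear equations and squaring express any polynomial equation, which proves undecidability.

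With one implication, the family is tame. In the graph of Section 6.3, guess the witness position, and record the counts of $E$ up to that position in additional coordinates. Proposition 11(1) gives a Presburger set of possible values, which we intersect with $E$. ∎

## 8 Conclusion and perspectives

We classified the finite families of Presburger counting predicates that can be added, with shifts and negation, to the decidable nest-free logic of [WA24] on TAs. Tame families preserve effective synthesis. Every other family makes a single parameter-free formula undecidable.

The classification is about logics, and individual formulas over a wild family may still be decidable. For instance, maintaining $\Delta_1\ge0\wedge\Delta_2\ge0$ until a goal location is a coverability problem for vector addition systems with states. Proposition 15 gives one limit for such negation-free fragments, but we do not have a complete classification of them. The combination of tame predicates with parameters in the model also remains to be studied.

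## A Omitted proofs

### A.1 Proof of Lemma 9

For $J=\emptyset$, the hypotheses give $n=n'$, and the empty flag suffices. Fix a non-empty $J$. Let $\mathbb Q^J$ be the space of vectors that vanish outside $J$, and let $\Omega\subseteq\mathbb Q^J$ consist of those that are positive on $J$. For $u\in\Omega$, let $P(u)$ be the space of periods of $\chi_u$ lying in $\mathbb Q^J$.

**The spaces $P(u)$ form a chain.** Suppose that $P(u)$ and $P(v)$ are incomparable. Pick $w\in P(u)\setminus P(v)$, and put $u'=u+\varepsilon w$. For small $\varepsilon>0$, we have $u'\in\Omega$ and $\chi_{u'}=\chi_u$, by Lemma 6(2). At most one value of $\varepsilon$ puts $u'$ in $P(v)$, so we can ensure $u'\notin P(v)$. Symmetrically, there is $v'\in\Omega\setminus P(u)$ with $\chi_{v'}=\chi_v$. Positive integer multiples of $u'$ and $v'$ contradict tameness.

**The flag.** Choose linearly independent integer forms $\ell_1,\dots,\ell_k$ in the coordinates of $J$, and put
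$$V_i=\{x\in\mathbb Q^J\mid\ell_1(x)=\dots=\ell_i(x)=0\}\qquad(0\le i\le k).$$
Since the spaces $P(u)$ form a chain, we can choose the forms so that every $P(u)$ is some $V_i$ and the smallest one is $V_k$. This is the flag $F_J$. A period of $\chi$ is a period of every germ, which proves the last assertion of the lemma.

The *class* of $u\in\Omega$ consists of the first index $i$ with $\ell_i(u)\ne0$, together with the sign of $\ell_i(u)$. If there is no such index, the class has index $i=k+1$ and no sign.

If the class of $u$ has index $i$, then $V_{i-1}\subseteq P(u)$. For $i\le k$, this follows from $u\in P(u)\setminus V_i$. For $i=k+1$, it follows from the minimality of $V_k$. Each class is convex and lies in $V_{i-1}$. By Lemma 6(3), all vectors of a class have the same germ.

**Existence of a threshold.** Fix $L$. We claim that the conclusion holds with some integer $\theta$ in place of $\kappa L$. Otherwise, each $\theta$ has a counterexample $n_\theta,n'_\theta,c_\theta$. Pass to a subsequence on which the shift is a constant $c$ and the coordinates outside $J$ are constant. Pass to a further subsequence such that, on each of the two sequences, every form of $\mathcal F$ and of $F_J$ is constant or strictly monotone.

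The coordinates in $J$ tend to infinity. The differences $w,w'$ between the first two terms of the respective sequences thus belong to $\Omega$. By Lemma 6(4), for large $\theta$,
$$\chi(n_\theta+c)=\chi_w(n_\theta+c),\qquad\chi(n'_\theta+c)=\chi_{w'}(n'_\theta+c).\tag{3}$$

Let $i$ be the first index for which $\ell_i$ is non-constant on at least one of the sequences, or $k+1$ if there is none. For large $\theta$, the earlier forms take values in $[-\theta,\theta]$. Equality of the types then gives $n_\theta-n'_\theta\in V_{i-1}$.

If $i\le k$, equality of the types also shows that $\ell_i(n_\theta)$ and $\ell_i(n'_\theta)$ are equal, or both exceed $\theta$, or are both below $-\theta$. Both therefore tend to infinity with the same sign. In all cases, $w$ and $w'$ have the same class, of index $i$, and so $\chi_w=\chi_{w'}$.

Finally, $(n_\theta-n'_\theta)/M$ is an integer vector of $V_{i-1}$, hence a period of this germ. The right sides in (3) are equal, a contradiction.

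**The threshold is linear.** If $\theta$ works for $L$, so does every larger value. The statement that $\theta$ works for $L$ and all $J$ is a Presburger formula in $\theta$ and $L$. The least such $\theta$ is thus a Presburger-definable function of $L$. Such a function is eventually affine on residue classes, so it is at most $\kappa L$ for some $\kappa$ and all $L\ge1$.

For given flags and $\kappa$, the lemma is a Presburger sentence. Suitable data can therefore be found by enumeration. ∎

### A.2 Proof of Proposition 11

**Step 1: making the guards lexicographic.** Take $\kappa$ and the flags from Lemma 9. Put $\theta_s=\kappa^{m+1-s}L$ for $0\le s\le m+1$. Let $\theta$ be the maximum of $\theta_0$ and the $1$-norms of all forms in the flags.

For $n\in\mathbb N^m$, consider the sets $J$ such that $n_j\ge\theta_{|J|}$ for all $j\in J$. They are closed under union, because $\theta_s$ is non-increasing in $s$. Let $J(n)$ be the largest one. It can only grow when $n$ grows. By maximality, every coordinate outside $J(n)$ is smaller than $\theta_{|J(n)|+1}$.

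Apply Lemma 9 with $\theta_{|J(n)|+1}$ in place of $L$. It shows that the value of every guard is determined by three pieces of data: the coordinates of $n$ truncated at $\theta$, the residue $n\bmod M$, and the $\theta$-type of $n$ for $F_{J(n)}$.

Store the first two in the vertices, so that each vertex determines $J(n)$. Order the subsets $J$ linearly, compatibly with inclusion, and call the position of $J(n)$ in this order the *rank* of the vertex. We effectively obtain a graph with the following properties:

- edges never decrease the rank;
- each rank has a flag;
- each guard is a set of $\theta$-types for the flag of its source vertex.

For fixed $\mathcal S$ and $D$, its size is polynomial in $|G|+L$. From now on, we use only these three properties.

**Step 2: removing one form.** Let $G$ be such a graph, of dimension $D$. Consider the least rank with a non-empty flag, and let $\ell$ be the first form of this flag. Call a vertex *low* if its rank is at most this rank, and *high* otherwise. Guards at smaller ranks are constant. We construct a graph $G'$ of dimension $D+1$ in which this flag has lost $\ell$, and such that
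$$w\text{ is a limit of }G\iff(w,\infty)\text{ is a limit of }G'.\tag{4}$$

Call a position of a run *anchored* if its vertex is high or if $|\ell(n)|\le\theta$. The initial position is anchored. The *anchors* of $G'$ are the high vertices, the pairs $(q,h)$ with $q$ low and $|h|\le\theta$, and a new vertex $s_I$ for each $I\subseteq\{1,\dots,D\}$. Here $h$ records $\ell(n)$, and a low initial vertex $q$ becomes $(q,0)$. High vertices keep their edges. Each $s_I$ has an unguarded loop whose weight is the indicator vector of $I$.

We consider two kinds of finite paths of $G$ that start at a low vertex $q$, with $\ell(n)=h$ and $|h|\le\theta$.

- A *passage* ends at the next anchored position.
- A *tail* $\alpha\beta$ has no anchored position after its start. Both $\alpha$ and $\beta$ are non-empty, and $\beta$ is a cycle. Along $\beta$, the value $|\ell(n)|$ never falls below its value at the start of $\beta$. The destination of the tail is $s_I$, where $I$ is the support of the weight of $\beta$.

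In both cases, all guards after the first edge must hold. These guards depend only on the sign of $\ell(n)$. By the choice of $\theta$, this sign cannot change between two consecutive unanchored positions.

Fix a starting anchor, a first edge and a destination. The sequences of weights of the corresponding passages or tails form a language over the alphabet $\{0,1\}^D$. A one-counter automaton of polynomial size recognizes it by storing $|\ell(n)|$ in its counter and the sign in its control. For a tail, it guesses the start of $\beta$, remembers the vertex, and empties the counter. It then checks that the counter stays non-negative and records the support.

By Theorem 1, this automaton has a Parikh-equivalent NFA. We may assume that the NFA has no $\varepsilon$-transitions, one initial state without incoming edges, and one final state without outgoing edges. Insert it between the starting anchor and the destination. Its initial edges receive the guard of the chosen first edge, specialized to $\ell(n)=h$. Its other edges are unguarded.

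The pair $(q,h)$ and the inner vertices of its NFAs take the rank of $q$. The vertices $s_I$ take the largest low rank. The new coordinate is $1$ on edges leaving an anchor and $0$ elsewhere. The graph $G'$ has the three properties of Step 1.

**Step 3: correctness of the removal.** A run of $G$ with infinitely many anchored positions consists of passages, possibly followed by an infinite path through high vertices. Replace each passage by a Parikh-equivalent path of its NFA. The accumulated weights at the anchors are unchanged. We obtain a run of $G'$ with the required limit.

Now consider a run with a last anchored position. Let $I$ be the set of infinite coordinates of its limit. At infinitely many later positions, $|\ell(n)|$ is minimal among all subsequent positions. Infinitely many of them have the same vertex. Choose two of these after the last increase of any coordinate outside $I$, and far enough apart that every coordinate of $I$ increases between them. They delimit the cycle of a tail with destination $s_I$. Replacing the passages and this tail, and then looping at $s_I$, gives the required run of $G'$.

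Conversely, a run of $G'$ whose new coordinate is infinite visits anchors infinitely often. Replace each traversal of an NFA by a Parikh-equivalent passage or tail. For a tail, repeat its cycle forever. This is possible because the repetitions keep $\ell(n)$ outside $[-\theta,\theta]$, with the same sign. The result is a run of $G$ with the required limit, which proves (4).

This last translation also preserves short lassos. If a lasso of $G'$ has an infinite new coordinate, its cycle contains an anchor. After unrolling the cycle at most once, we may assume that it starts there. Use the same replacement passages in every iteration. Since Parikh-equivalent words have equal lengths, we obtain a lasso of $G$ that is at most twice as long.

**Step 4: conclusion.** After at most $m2^m$ removals, all flags are empty and all guards are constant. Delete the edges whose guard is false. By (4), the original limits are obtained from those of the final graph by requiring all new coordinates to be infinite.

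In the final graph, call a vertex *$I$-recurrent* if it lies on a non-empty closed walk whose weight has support $I$. Such vertices can be computed. Outside $I$, the limits that are infinite exactly on $I$ coincide with the weights of finite paths from an initial vertex to an $I$-recurrent vertex. These weights form an effectively Presburger set, which proves item 1.

For fixed $\mathcal S$ and $D$, the number of removals and all the alphabets are fixed. By Theorem 1, the final graph has polynomial size. Suppose that one of its runs makes the given coordinate and all new coordinates infinite. Then some reachable strongly connected component contains, for each of these coordinates, an edge increasing it. Joining these edges by shortest paths gives a lasso of polynomial length. Translating it back through the removals proves item 2. ∎
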